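# Memory Limits for Stochastic Acceleration: Learning Large-Margin Halfspaces in Subquadratic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far stochastic gradient methods for SVMs can be accelerated without giving up their small memory. Suppose that i.i.d. data in $\mathbb R^d$ are separable with margin $\gamma\le d^{-1/2}$. The Perceptron finds a halfspace of error $\varepsilon$ from $O(1/(\gamma^2\varepsilon))$ examples, while a learner with $\tilde O(d^2)$ bits needs only $\tilde O(d/\varepsilon)$. We prove that for $\varepsilon\le d^{-6}$, every one-pass learner that has $M\ge d$ bits and outputs a halfspace needs

$$\tilde\Omega\Big(\frac d\varepsilon\,\min\Big\{\frac1{\gamma\sqrt d},\ \Big(\frac{d^2}{M}\Big)^{1/6}\Big\}\Big)$$

examples. To our knowledge this is the first proof that subquadratic memory costs a polynomial factor in samples for learning halfspaces. The first branch of the bound is tight up to logarithms: a momentum method on the smoothed hinge loss uses $\tilde O(d)$ bits and $\tilde O(\sqrt d/(\gamma\varepsilon))$ examples.

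## 1 Introduction

Stochastic gradient descent reads each example once and stores only a few vectors. Ouyang and Gray (2012) proposed to make it faster, at the same cost, by using the structure of losses such as the hinge. Their method ANSGD combines momentum with the smoothing of Nesterov (2005). It shrinks the term of the error bound that is due to nonsmoothness, but the noise term remains. This leaves open how many examples structure can save. Oracle lower bounds do not answer the question, because an algorithm that sees an example knows its whole loss function. The constraint that still distinguishes SGD from a batch solver is memory.

The question is already open for separable data. With margin $\gamma\le d^{-1/2}$, the Perceptron needs $O(1/(\gamma^2\varepsilon))$ examples (Novikoff, 1962; Freund and Schapire, 1999). Cutting-plane learners need $\tilde O(d/\varepsilon)$ examples and store $\tilde O(d^2)$ bits (Maass and Turán, 1994). The ratio $1/(\gamma^2d)$ acts as a condition number.

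We show that, over a polynomial range of margins, a learner with subquadratic memory can reduce this ratio to its square root and no further:

| Learner | Memory | Examples |
|---|---|---|
| Perceptron | $\tilde O(d)$ | $O(1/(\gamma^2\varepsilon))$ |
| Cutting planes | $\tilde O(d^2)$ | $\tilde O(d/\varepsilon)$ |
| **Any learner that outputs a halfspace (Theorem 4)** | $d\le M\le\gamma^6d^5$ | $\tilde\Omega(\sqrt d/(\gamma\varepsilon))$ for $\varepsilon\le d^{-6}$ |
| Algorithm 1 (Theorem 6) | $\tilde O(d)$ | $\tilde O(\sqrt d/(\gamma\varepsilon))$ |

The lower bound is our main result. It allows unlimited computation on each example, so it covers every way of exploiting structure.

Strong memory–sample bounds are known for discrete problems such as parity (Steinhardt et al., 2016; Raz, 2016). Much less is known for convex problems, where gradient methods work. The closest result is due to Sharan et al. (2019). They prove that linear regression to accuracy $\varepsilon$ with subquadratic memory needs $\Omega(d\log\log(1/\varepsilon))$ samples, and they conjecture a penalty polynomial in the condition number. We prove an analogue of that conjecture for classification, with the sharp exponent. Dagan et al. (2019) show that separating a given list of $O(d)$ points in one pass takes $\Omega(d^2)$ bits. Their result does not limit a learner that can draw more examples.

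Polynomial tradeoffs are known for subgradient and separation *oracles* (Marsden et al., 2022; Chen and Peng, 2023; Blanchard, 2024; Menart et al., 2026). An oracle can withhold a constraint until the algorithm queries the right point. An i.i.d. source shows all of its constraints from the start, and our construction has to overcome this difference.

On the algorithmic side, Soheili and Peña (2012) accelerate the Perceptron using full passes over the data. One-pass acceleration is known for least squares (Jain et al., 2018) and for smooth, strongly convex link losses (Chen et al., 2026), under moment conditions on the features.

### 1.1 A Bounded-Memory Setting

An example is a pair $(s,l)$ with $s\in\mathbb R^d$, $\|s\|\le1$ and $l\in\{\pm1\}$. We write $\xi=ls$. A distribution $P$ is *$\gamma$-separable* if some unit vector $u$ has $\langle\xi,u\rangle\ge\gamma$ almost surely. The error of $x\in\mathbb R^d$ is
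$$\operatorname{err}(x)=P(\langle\xi,x\rangle\le0).$$

An *$M$-bit learner* holds a state in $\{0,1\}^M$. At time $t$ it receives a fresh example and updates its state by an arbitrary measurable function of $t$, the state and the example. After $n$ examples it outputs a vector $x$ that is a function of the state. All these functions may depend on a random seed, which is independent of the data and is not charged to memory.

Let $n_M(d,\gamma,\varepsilon)$ be the least $n$ for which some $M$-bit learner has $\operatorname{err}(x)\le\varepsilon$ with probability at least $1/2$ under every $\gamma$-separable distribution. The letters $c,C$ denote positive absolute constants.

Section 2 presents the hard distribution and the algorithm. Section 3 states the rates and their consequences for online learning. Section 4 gives two examples. Proofs are deferred to the appendices.

## 2 Approach

### 2.1 Hiding a Chain of Constraints

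The hard distribution contains a chain of $T$ constraints. Each step along the chain forces the learner to read a large random matrix again, a plan that we take from Marsden et al. (2022). Two further devices replace their oracle.

- The links of the chain are rare examples among many harmless decoys, as in the needle problem of data streams (Andoni et al., 2008; Lovett and Zhang, 2023).
- Recognizing the next link requires applying a product of $\log d$ random rotations to a vector carried by the current link.

Write $x=(x_\circ,x^0,\dots,x^L)$ with $x_\circ\in\mathbb R$ and $x^\ell\in\mathbb R^D$. Examples are zero on any remaining coordinates. The hidden parameter $\Theta$ consists of independent Haar orthogonal $D\times D$ matrices $U_1,\dots,U_L$ and independent uniform unit vectors $v_0,\dots,v_T\in\mathbb R^D$. Put $J=U_L\cdots U_1$.

We describe $\xi\sim P_\Theta$ by the linear form $\langle\xi,x\rangle$. Every draw uses fresh standard Gaussian vectors $g,g_1,\dots,g_L$ and a fresh uniform unit vector $v$.

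| Type | Probability | $\langle\xi,x\rangle$ |
|---|---|---|
| anchor | $p$ | $\langle v_0,x^0\rangle-x_\circ/2$ |
| coupling | $p$ | $\sum_{\ell=1}^L\langle g_\ell,\,x^\ell-U_\ell x^{\ell-1}\rangle+\tau x_\circ$ |
| link $j$, for $1\le j\le T$ | $p$ each | $\langle v_j,x^0\rangle-\lambda^{-1}\langle g+\lambda Jv_{j-1},\,x^L\rangle+\theta x_\circ$ |
| decoy | $1-(T+2)p$ | $\langle v,x^0\rangle-\lambda^{-1}\langle g,\,x^L\rangle+\theta x_\circ$ |

We identify a link with the pair $(g+\lambda Jv_{j-1},\,v_j)$ and a decoy with $(g,v)$. We call the two components the *head* and the *tail*. The parameters are set in Section 3.1.

The couplings force $x^L\approx Jx^0$. Link $j$ then forces $\langle v_j,x^0\rangle\gtrsim\langle v_{j-1},x^0\rangle$, and the anchor starts the chain. The intended separator $x_*$ has
$$x_\circ=1,\qquad x^0=v_0+\dots+v_T,\qquad x^\ell=U_\ell x^{\ell-1}.$$
Call $\Theta$ *regular* if $|\langle v_i,v_j\rangle|\le1/(32T^2)$ for all $i\ne j$.

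**Lemma 1.** *With the parameters of Section 3.1, $\Theta$ is regular with probability at least $0.99$. For regular $\Theta$:*

*(a) $P_\Theta\big(\langle\xi,x_*\rangle<\gamma\|\xi\|\|x_*\|\big)\le3\varepsilon^4$.*

*(b) Every $x$ with $P_\Theta(\langle\xi,x\rangle\le0)\le2\varepsilon$ satisfies*
$$\langle v_T,x^0\rangle>\frac{\|x^0\|}{84\sqrt{T\ln(1/\varepsilon)}}.\tag{1}$$

### 2.2 An Accelerated Perceptron

For the matching algorithm we use the smoothed hinge loss of Ouyang and Gray (2012), with the smoothing parameter fixed at one:
$$f(x,\xi)=\max_{0\le u\le1}\big\{u(1-\langle\xi,x\rangle)-u^2/2\big\},\qquad F(x)=\mathbb E f(x,\xi).$$
This loss is convex and nonnegative. Its gradient has norm at most 1 and is 1-Lipschitz. Moreover $\operatorname{err}(x)\le2F(x)$.

Let $[b]$ denote the projection of $b\in\mathbb R$ onto $[-\frac12,\frac12]$, and put $k(b)=1-[b]$.

> **Algorithm 1: Accelerated Perceptron**
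>
> INPUT: $n,\gamma$. Set $r=\lceil\log_2n\rceil$, $\eta=\gamma\sqrt d$, $\kappa=1/(32r\eta)$ and $\delta=n^{-5}$.
>
> OUTPUT: $x_n$.
>
> [0.] Draw $(x_0,z_0)$ uniformly from $[0,\delta)^{2d}$.
>
> For $t=1,\dots,n$, with fresh independent $\mathrm{Exp}(1)$ variables $E_t,E_t'$:
>
> [1.] $y\leftarrow z_{t-1}+e^{-3E_t/t}(x_{t-1}-z_{t-1})$.
>
> [2.] $g\leftarrow\nabla f(y,\xi_t)$, $\quad b\leftarrow\eta\langle g,z_{t-1}-y\rangle$, $\quad\nu\leftarrow\eta\kappa\|g\|^2$.
>
> [3.] Solve $\int_0^Sk(b-\nu s)\,ds=E'_t$ for $S$, and set $z'\leftarrow z_{t-1}-\kappa Sg$.
>
> [4.] Let $(x_t,z_t)$ be a uniform point in the cell of the grid $\delta\mathbb Z^{2d}$ that contains $(y,z')$.

Only the cell is stored between examples. The equation in Line 3 is piecewise quadratic with at most three pieces, so an iteration takes $O(d)$ real operations.

Several ingredients have precedents. Gradients are taken at a running average by Bach and Moulines (2013) and Cutkosky (2019). Exponential step lengths turn function differences into expected derivatives in Zhang and Cutkosky (2024). Line 3 is modeled on velocity-jump samplers that remain exact under subsampling (Bouchard-Côté et al., 2018; Bierkens et al., 2019). The analysis compares a forward path with a reversed one, in the manner of Crooks (1999).

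## 3 Convergence Analysis

Fix $M\ge d$, $\gamma\le d^{-1/2}$ and $\varepsilon\le d^{-6}$. Table 1 collects the quantities used in the lower bound.

**Table 1: Notation.**

| Symbol | Value | Role |
|---|---|---|
| $\Lambda$ | $\ln(1/\varepsilon)$ | |
| $K$ | $\min\{1/(\gamma\sqrt d),\ (d^2/M)^{1/6}\}$ | sample penalty |
| $T$ | $\lfloor c_0K/\Lambda\rfloor$ | number of links and epochs |
| $L,\ D$ | $\lceil\log_2d\rceil,\ \lfloor(d-1)/(L+1)\rfloor$ | number and size of rotations |
| $p$ | $20\varepsilon$ | mass of each rare type |
| $\theta,\ \tau$ | $1/(8T),\ 1/(16\sqrt{LT})$ | slacks |
| $\lambda$ | $160\,T^{3/2}\sqrt\Lambda$ | signal in a head |
| $m,\ N$ | $\lfloor D/32\rfloor,\ \lfloor m/(2p)\rfloor$ | coupling budget and epoch length |

### 3.1 How to Choose the Chain Length $T$

A longer chain lowers the margin, and it also makes the links easier to tell from decoys. The two branches of $K$ control these two effects.

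The lemmas on $P_\Theta$ assume $T\ge1$ and that the absolute constant $c_0$ is small enough. Since $T\le c_0d^{1/6}$, the dimension then exceeds any constant we need. Using $L\le\Lambda$ and $D\ge d/(2L)$, we obtain
$$160\,LT\sqrt d\le1/\gamma,\qquad LM\lambda^4\le D^2/100,\qquad T^6M\le d^2.\tag{2}$$
In particular $D\ge100\lambda^4$, because $M\ge D$.

### 3.2 A Lower Bound for Subquadratic Memory

The first step shows that $M$ bits and $m$ fresh couplings do not suffice to recognize the next head. Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^D$, and write
$$\chi(\mu)=\int(d\mu/d\mathcal N)^2\,d\mathcal N.$$

**Lemma 2.** *Fix $0\le t<T$. Let $\mathcal S$ consist of*

- *the vectors $U_\ell\cdots U_1v_i$ for $i<t$ and $0\le\ell\le L$, and*
- *the pairs $(g_\ell,U_\ell^\top g_\ell)$, $1\le\ell\le L$, of $m'\le m$ independent coupling examples.*

*Let $W\in\{0,1\}^M$ be any random variable such that $v_t$ is independent of $(U_1,\dots,U_L,\mathcal S,W)$. Let $\mu$ be the conditional law of $g+\lambda Jv_t$ given $(\mathcal S,W,v_t)$, where $g\sim\mathcal N$ is fresh. Then some $\mathcal S$-measurable event $\mathcal G$ of probability at least $1-d^{-3}$ satisfies $\mathbb E[\mathbf 1_{\mathcal G}\,\chi(\mu)]\le3$.*

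Now divide a stream of $TN$ examples into epochs $t=0,\dots,T-1$ of length $N$. The *real* stream is i.i.d. from $P_\Theta$. The *censored* stream is obtained by replacing, in epoch $t$, every link $j>t$ by a fresh decoy. Our main lemma says that a small learner behaves almost identically on the two streams, even in the eyes of an observer who knows $\Theta$.

**Lemma 3.** *For every $M$-bit learner, the laws of $(\Theta,\text{final state})$ under the real and the censored stream are within total variation distance $0.1$. This holds for each value of the learner's seed.*

The censored stream is independent of $v_T$, while by Lemma 1 an accurate output is correlated with $v_T$. This gives the main result.

**Theorem 4.** *For all $d\ge C$, $M\ge d$, $\gamma\le d^{-1/2}$ and $\varepsilon\le d^{-6}$,*
$$n_M(d,\gamma,\varepsilon)\ \ge\ \frac{c\,d}{\varepsilon\ln^2(1/\varepsilon)}\,\min\Big\{\frac1{\gamma\sqrt d},\ \Big(\frac{d^2}M\Big)^{1/6}\Big\}.$$

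The penalty is caused by memory alone, as the following classical fact shows.

**Proposition 5.** *If $M\ge Cd^2\ln^2(2d/\gamma)$, then $n_M(d,\gamma,\varepsilon)\le Cd\ln(2/\gamma)/\varepsilon$.*

### 3.3 Nearly Optimal Rates with Linear Memory

**Theorem 6.** *Let $P$ be $\gamma$-separable with $\gamma\le d^{-1/2}$, and let $n\ge\max\{2,\sqrt d/\gamma\}$. Algorithm 1 can be run with $O(d\ln n)$ bits so that*
$$n\,\mathbb E\operatorname{err}(x_n)+\sum_{t=0}^{n}\mathbb E\operatorname{err}(x_t)\ \le\ \frac{C\sqrt d\,\ln n}{\gamma}.$$

The first branch of Theorem 4 is the active one when $M\le\gamma^6d^5$. Together with $M\ge d$ this forces $\gamma\ge d^{-2/3}$, so for $\varepsilon\le d^{-6}$ all logarithms are $O(\ln(1/\varepsilon))$. Markov's inequality applied to Theorem 6 now determines the sample complexity.

**Corollary 7.** *Let $d\ge C$, $\gamma\le d^{-1/2}$, $\varepsilon\le d^{-6}$ and $Cd\ln(1/\varepsilon)\le M\le\gamma^6d^5$. Then*
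$$\frac{c\sqrt d}{\gamma\varepsilon\ln^2(1/\varepsilon)}\ \le\ n_M(d,\gamma,\varepsilon)\ \le\ \frac{C\sqrt d\,\ln(1/\varepsilon)}{\gamma\varepsilon}.$$

Across this whole interval of $M$, additional memory saves at most a polylogarithmic factor.

### 3.4 Consequences for Online Learning

An online $M$-bit learner chooses a halfspace $x$ from its state before each example. It makes a mistake if $\langle\xi,x\rangle\le0$. The same rate governs its mistakes, even when the data are i.i.d.

**Proposition 8.** *Let $d\ge C$, $\gamma\le d^{-1/2}$, $n\ge d^8$ and $Cd\ln n\le M\le\gamma^6d^5$. Over $\gamma$-separable i.i.d. streams of length $n$, the minimax expected number of mistakes of an online $M$-bit learner lies between $c\sqrt d/(\gamma\ln^2n)$ and $C\sqrt d\ln n/\gamma$.*

## 4 Examples

### 4.1 Hinge Loss SVM Classification

Take $\gamma=d^{-0.65}$ and $\varepsilon=d^{-6}$, and ignore logarithms. The Perceptron guarantee is $d^{1.3}/\varepsilon$ examples, and a learner with quadratic memory needs $d/\varepsilon$. By Corollary 7, the optimum for every memory size between $d$ and $d^{1.1}$ is $d^{1.15}/\varepsilon$.

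With $O(\log d)$ bits per stored number, this lower bound applies to SGD, averaged SGD and ANSGD. It holds for every surrogate loss, stepsize, momentum and smoothing schedule.

More generally, fix $a\in(0,1)$ and take $\gamma=d^{-1/2-a/6}$. Any limited-memory or sketched Newton method that stores $d^{1-a}$ vectors then loses a factor $\tilde\Omega(d^{a/6})$ in samples.

### 4.2 Sampled Linear Constraints

Read each $\xi$ as a random constraint $\langle\xi,x\rangle>0$, so that $\operatorname{err}(x)$ is the violation probability. Here the output must be a vector $x$ by the nature of the problem. The scenario approach reaches violation probability $\varepsilon$ by storing and solving $O(d/\varepsilon)$ sampled constraints (Calafiore and Campi, 2005). By Theorem 4, no streaming solver with $d^{2-a}$ bits matches this sample size up to logarithms. This remains true when the feasible cone contains a ball of radius $\Omega(d^{-1/2-a/6})$ around a unit vector.

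## 5 Conclusions and Future Work

Over a polynomial range of margins, learning a halfspace with subquadratic memory takes $\tilde\Theta(\sqrt d/(\gamma\varepsilon))$ examples. This is the geometric mean of the Perceptron bound and the unrestricted optimum. Smoothing and momentum attain it, and no other use of structure improves on it by more than logarithmic factors.

The lower bound has three limits. It concerns learners that output a halfspace, it requires $\varepsilon\le d^{-6}$, and we do not claim that the exponent $1/6$ is best possible. The proof relies on rare examples, so constant error will need another idea. We also leave open the least-squares conjecture of Sharan et al. (2019).

## Appendix A. Proof of Lemma 1

We use two standard facts.

- If $v$ is uniform on the unit sphere of $\mathbb R^D$ and $u$ is a unit vector, then $\mathbb Ee^{s\langle u,v\rangle}\le e^{s^2/(2D)}$. Hence $\Pr(\langle u,v\rangle>s)\le e^{-Ds^2/2}$.
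- A standard Gaussian vector in $\mathbb R^j$ has norm above $2\sqrt j$ with probability at most $e^{-j/2}$.

By a union bound, $\Theta$ is irregular with probability at most $2T^2e^{-D/(2048T^4)}\le0.01$.

Let $\Theta$ be regular and put $w=v_0+\dots+v_T$. Then $|\langle v_j,w\rangle-1|\le\theta/4$ for every $j$. Also
$$\|w\|^2\le3T,\qquad\|v_0+\dots+v_{T-1}\|^2\le2T,\qquad\|x_*\|^2\le4LT,\qquad\theta\lambda=20\sqrt{T\Lambda}.$$

**(a)** We show that, conditionally on each type and outside probability $3\varepsilon^4$,
$$\frac{\langle\xi,x_*\rangle}{\|\xi\|}\ge\frac{\tau}{5\sqrt{LD}}.\tag{3}$$
Dividing by $\|x_*\|$ then gives margin at least $1/(160LT\sqrt d)$, which is at least $\gamma$ by (2).

The anchor has value at least $1/4$ and norm at most 2.

A coupling has value $\tau$. Its norm is at most $\tau+2\|(g_1,\dots,g_L)\|\le5\sqrt{LD}$, except with probability $e^{-LD/2}\le\varepsilon^4$.

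For links and decoys, consider the events
$$\langle g,Jw\rangle\le\theta\lambda/4,\qquad\|g\|\le2\sqrt D,\qquad\langle v,w\rangle\ge-\theta/2.$$
They fail with probabilities at most $e^{-25\Lambda/6}$, $e^{-D/2}$ and $e^{-D/(1536T^3)}$, and each of these is at most $\varepsilon^4$. On these events a link or decoy has value at least $\theta/4$. Its norm is at most $3+2\sqrt D/\lambda\le5\sqrt D/\lambda$. The ratio is at least $1/\sqrt D$, so (3) holds.

**(b)** The vector $x$ violates each rare type with conditional probability at most $2\varepsilon/p=0.1$. It violates decoys with conditional probability at most $4\varepsilon$. Recall that a standard normal variable is below $-1$ with probability more than $0.15$.

The value of a coupling at $x$ is normal with mean $\tau x_\circ$ and variance $\sum_\ell\|x^\ell-U_\ell x^{\ell-1}\|^2$. Hence $x_\circ>0$, and we rescale so that $x_\circ=1$. The variance is then at most $\tau^2$. Therefore $\Delta=x^L-Jx^0$ satisfies
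$$\|\Delta\|\le\sqrt L\,\tau=\frac1{16\sqrt T}.$$

If $\|x^L\|>\theta\lambda$, a decoy is violated with probability at least $\frac12\cdot0.15$, because its two random terms are independent and symmetric. So $\|x^L\|\le\theta\lambda$, and $\|x^0\|\le21\sqrt{T\Lambda}$.

The value of link $j$ is symmetric about its mean, so the mean is positive:
$$\langle v_j,x^0\rangle>\langle v_{j-1},x^0\rangle+\langle Jv_{j-1},\Delta\rangle-\theta.$$
The anchor gives $\langle v_0,x^0\rangle>1/2$. Summing over $j$,
$$\langle v_T,x^0\rangle>\frac12-\frac{\sqrt{2T}}{16\sqrt T}-\frac18>\frac14.$$
Together with the bound on $\|x^0\|$, this proves (1). ∎

## Appendix B. Proof of Lemma 2

For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\|\cdot\|_*$ is the nuclear norm. We need two auxiliary estimates.

**Lemma 9.** *(a) If $O$ is a Haar orthogonal $j\times j$ matrix, then $\mathbb Ee^{\langle A,O\rangle}\le e^{3\|A\|_F^2/(2j)}$ for every $A$.*

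*(b) If $O$ is a fixed orthogonal $D\times D$ matrix, $v$ is a uniform unit vector and $0\le\beta\le1/4$, then $\mathbb Ee^{\beta D\,v^\top Ov}\le e^{\beta\operatorname{tr}O+2\beta^2D}$.*

*Proof.* (a) Write a standard Gaussian $j\times j$ matrix as $G=O(G^\top G)^{1/2}$. The two factors are independent, and $O$ is Haar. By rotation invariance $\mathbb E[G\mid O]=(\mathbb Es)\,O$, where $s$ is a uniformly chosen singular value of $G$.

We have $\mathbb Es^2=j$ and $\mathbb Es^4=j(2j+1)\le3j^2$. Hölder's inequality gives $(\mathbb Es)^2\ge(\mathbb Es^2)^3/\mathbb Es^4\ge j/3$. By Jensen's inequality,
$$\mathbb Ee^{\langle A,O\rangle}\le\mathbb Ee^{\langle A,G\rangle/\mathbb Es}\le e^{3\|A\|_F^2/(2j)}.$$

(b) Write a standard Gaussian vector as $g=\|g\|v$. Let $\alpha_i\in[-1,1]$ be the eigenvalues of $(O+O^\top)/2$. Jensen's inequality in $\|g\|^2$ gives
$$\mathbb Ee^{\beta Dv^\top Ov}\le\mathbb Ee^{\beta g^\top Og}=\prod_i(1-2\beta\alpha_i)^{-1/2}.$$
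Now use $-\frac12\ln(1-2s)\le s+2s^2$ for $|s|\le1/4$. ∎

*Proof of Lemma 2.*

**The law of $J$ given $\mathcal S$.** Let $V_\ell$ be the span of the vectors $U_\ell\cdots U_1v_i$ with $i<t$. Let $P_\ell$ be the orthogonal projector onto the span of $V_\ell$ and the $m'$ vectors $g_\ell$. Its rank is at most $T+m\le D/2$.

We can reveal $\mathcal S$ by successively multiplying known vectors by $U_\ell$ or $U_\ell^\top$. By the invariance of Haar measure, the $U_\ell$ therefore remain independent given $\mathcal S$. Each is the sum of a known part $\bar U_\ell=P_\ell U_\ell$ and a Haar isometry between two known subspaces of dimension at least $D/2$.

Put $\bar J=\bar U_L\cdots\bar U_1$. Then
$$J-\bar J=\sum_{\ell=1}^L\bar U_L\cdots\bar U_{\ell+1}\,(U_\ell-\bar U_\ell)\,U_{\ell-1}\cdots U_1.$$
The factors on either side of $U_\ell-\bar U_\ell$ are contractions determined by $\mathcal S$ and $U_1,\dots,U_{\ell-1}$. Integrating out $U_L,\dots,U_1$ in turn with Lemma 9(a), we obtain for every fixed $A$
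$$\mathbb E\big[e^{\langle A,J-\bar J\rangle}\mid\mathcal S\big]\le e^{3L\|A\|_F^2/D}.\tag{4}$$

**The matrix $\bar J$ is small.** Write $P_\ell=P_{V_\ell}+Q_\ell$. Given $\Theta$, the $Q_\ell$ are independent uniformly random projectors of rank $m'$ inside $V_\ell^\perp$. The matrix $U_\ell$ maps $V_{\ell-1}$ onto $V_\ell$ and $V_{\ell-1}^\perp$ onto $V_\ell^\perp$. Hence
$$\bar J=JP_{V_0}+R,\qquad R=Q_LU_L\cdots Q_1U_1.$$
Each $Q_\ell$ multiplies the expected squared Frobenius norm by at most $m/(D-t)\le1/16$. So $\mathbb E\|R\|_F^2\le D\,16^{-L}\le d^{-3}$.

Let $\mathcal G=\{\|R\|_F\le1\}$. This event is $\mathcal S$-measurable and has probability at least $1-d^{-3}$. On $\mathcal G$ we have $\|\bar J\|_*\le T+\sqrt D\le2\sqrt D$.

**The second moment.** Let $J'$ be a copy of $J$ that is conditionally independent of it given $(\mathcal S,W)$, with $v_t$ independent of $(J,J',\mathcal S,W)$. Put $\beta=\lambda^2/D$, so that $LM\beta^2\le0.01$ by (2). A direct Gaussian integral gives
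$$\chi(\mu)=\mathbb E\big[e^{\lambda^2\langle Jv_t,J'v_t\rangle}\mid\mathcal S,W,v_t\big].\tag{5}$$
Averaging over $v_t$ with Lemma 9(b),
$$\mathbb E[\chi(\mu)\mid\mathcal S]\le e^{2\beta^2D+\beta\|\bar J\|_*}\;\mathbb E\big[e^{\beta\langle J',J-\bar J\rangle}\mid\mathcal S\big].$$

Let $\pi_w=\Pr(W=w\mid\mathcal S)$. For any fixed orthogonal $O$, Jensen's inequality and (4) give
$$\mathbb E\big[e^{\beta\langle O,J-\bar J\rangle}\mid\mathcal S,W=w\big]\le\Big(\pi_w^{-1}\,\mathbb E\big[e^{M\beta\langle O,J-\bar J\rangle}\mid\mathcal S\big]\Big)^{1/M}\le\pi_w^{-1/M}e^{3LM\beta^2}.$$
Take $O=J'$ and average over $w$. There are at most $2^M$ values of $w$, so $\sum_w\pi_w^{1-1/M}\le2$ by concavity. Since $M\ge D$, we also have $\beta^2D\le0.01$. On $\mathcal G$ this yields
$$\mathbb E[\chi(\mu)\mid\mathcal S]\le2\exp\big(2\beta^2D+2\beta\sqrt D+3LM\beta^2\big)\le2e^{0.25}<3.\qquad∎$$

## Appendix C. Proof of Lemma 3

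Fix the seed, so that the learner is deterministic. Put $n=TN$.

**Open and closed positions.** Call a position in epoch $t$ *open* if its type is anchor, coupling, or link $j\le t$. Otherwise call it *closed*. The *pattern* lists the open positions and their types. It is independent of $\Theta$ and has the same law in both streams.

An epoch contains at most $m/2$ couplings in expectation. By a Chernoff bound, the probability that some epoch contains more than $m$ is at most $Te^{-m/6}\le0.01$. From now on, condition on a pattern in which this does not happen.

Given $\Theta$, the examples are still independent. In the real stream, a closed position of epoch $t$ holds a link $j>t$ with probability at most $q:=2Tp$, and a decoy otherwise. In the censored stream it always holds a decoy.

Let $B=\lceil M^{1/3}q^{-2/3}\rceil$. Since $qM\le1$, we have $B\le2/q\le N$. Split the closed positions of each epoch into consecutive groups of size $B$, with the last group possibly smaller. There are at most $2n/B$ groups.

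We pass from the real stream to the censored stream by censoring one group at a time, in chronological order.

**One group.** Consider a group of size $b\le B$ in epoch $t$. In the two streams being compared, all earlier groups are censored and all later groups are real. Given $\Theta$, the examples after the group are independent of the past and have the same law in both streams. It therefore suffices to compare the laws of $(\Theta,\text{state just after the group})$.

Define the following variables.

- $W$ is the state at the start of epoch $t$.
- $\mathcal S$ is as in Lemma 2, for the couplings of epoch $t$.
- $\omega$ collects the Gaussian vectors in the open links of epoch $t$ and the decoys of that epoch that precede the group.

The earlier epochs are censored, so they involve no $v_j$ with $j\ge t$. Hence $(v_t,\dots,v_T)$ is independent of $(U_1,\dots,U_L,\mathcal S,W)$. Also $\omega$ is independent of all these variables.

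The *context* $\mathcal C=(\mathcal S,W,v_t,\omega)$ determines every open example of epoch $t$. So the state just after the group has the form $\Phi_{\mathcal C}(X_1,\dots,X_b)$, where $X_1,\dots,X_b$ are the examples in the group.

Let $Q$ be the law of a decoy. Fix $\mathcal C$, take $X\sim Q^{\otimes b}$, and define
$$\phi_i(\xi)=\mathrm{TV}\big(\operatorname{law}(\Phi_{\mathcal C}(X)\mid X_i=\xi),\ \operatorname{law}(\Phi_{\mathcal C}(X))\big).$$
By Pinsker's inequality and the independence of the $X_i$,
$$\sum_{i=1}^b\int\phi_i^2\,dQ\le\frac12\sum_{i=1}^bI\big(X_i;\Phi_{\mathcal C}(X)\big)\le\frac12H\big(\Phi_{\mathcal C}(X)\big)\le\frac M2.\tag{6}$$

The types of the closed positions in the uncensored group are independent of $(\Theta,\mathcal C)$. If the group contains no link, the two laws agree. It contains two or more links with probability at most $(bq)^2/2$.

With probability at most $bq$, it contains exactly one link, say link $j>t$, at a uniformly random position. In this case, condition on $(\Theta,\mathcal C)$ and use the convexity of total variation. The functions $\phi_i$ depend only on $\mathcal C$, so the distance between the two joint laws is at most
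$$\mathbb E_{\mathcal C}\ \frac1b\sum_{i=1}^b\int\phi_i\,d\bar P_{\mathcal C},\tag{7}$$
where $\bar P_{\mathcal C}$ is the conditional law of a fresh link $j$ given $\mathcal C$.

Under $\bar P_{\mathcal C}$ the tail $v_j$ is uniform and independent of the head. Thus $\int(d\bar P_{\mathcal C}/dQ)^2dQ=\chi(\mu)$, where $\mu$ is the conditional law of the head. There are two cases.

- If $j=t+1$, Lemma 2 applies to $\mu$.
- If $j>t+1$, then $Jv_{j-1}$ is uniform given $\mathcal C$. The computation in (5) gives $\chi(\mu)\le e^{\lambda^4/(2D)}\le3$.

By Cauchy–Schwarz, (6) and $\phi_i\le1$, the quantity (7) is at most $\sqrt{2M/b}+d^{-3}$. Censoring one group therefore changes the joint law by at most
$$\frac{(Bq)^2}2+q\sqrt{2MB}+Bq\,d^{-3}.$$

**Summing over groups.** We have $nq\le T^2m\le T^2d$. The total change is at most
$$nq\Big(Bq+2\sqrt{2M/B}+2d^{-3}\Big)\le T^2d\,\Big(5(qM)^{1/3}+2d^{-3}\Big).$$
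Since $q=40T\varepsilon$, $\varepsilon\le d^{-6}$ and $T^6M\le d^2$, we have $(T^2d)^3qM\le40T/d$. As $T\le d^{1/6}$, the total is below $0.09$ for large $d$. Adding the $0.01$ for excluded patterns proves the lemma. ∎

## Appendix D. Proof of Theorem 4

**The case $T\ge1$.** For regular $\Theta$, define a distribution $P'_\Theta$ as follows. Draw $\xi\sim P_\Theta$ and normalize it. If its margin with respect to $x_*/\|x_*\|$ is below $\gamma$, replace it by $x_*/\|x_*\|$. Then draw an independent fair label $l$ and present $(l\xi,l)$. This distribution is $\gamma$-separable.

Suppose that some $M$-bit learner succeeds using at most $TN$ examples. It may ignore extra examples, so assume that it reads exactly $n=TN$. We can run it on $P_\Theta$, because it can normalize the examples and draw the labels itself.

By Lemma 1(a), this changes the law of its input by at most $3n\varepsilon^4\le0.01$. It changes the error of any vector by at most $3\varepsilon^4\le\varepsilon$. By Lemma 1(b), the output on the real stream satisfies (1) with probability at least $0.99\cdot0.49>0.48$.

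On the censored stream the output is independent of $v_T$. There (1) has probability at most
$$\exp\Big(-\frac{D}{2\cdot84^2\,T\Lambda}\Big)\le0.01.$$
This contradicts Lemma 3. Hence
$$n_M>TN\ge c\,\frac K\Lambda\cdot\frac{d}{L\varepsilon}\ge\frac{c\,dK}{\varepsilon\Lambda^2}.$$

**The case $T=0$.** Here $K<\Lambda/c_0$, so the classical bound $n_M\ge cd/\varepsilon$ suffices. We recall its proof (Ehrenfeucht et al., 1989).

Give the standard basis vectors independent fair labels. They are separable with margin $d^{-1/2}\ge\gamma$. Put mass $8\varepsilon/(d-1)$ on each of $d-1$ of them, and put the remaining mass on the last one.

With $n\le(d-1)/(160\varepsilon)$ examples, at least half of the rare vectors are unseen with probability at least $0.9$. Given the output, each unseen vector is misclassified independently with probability at least $1/2$. So more than a quarter of them are misclassified with probability $1-e^{-\Omega(d)}$. The error then exceeds $\varepsilon$. ∎

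## Appendix E. Proof of Proposition 5

Store every misclassified example as a vector $\tilde\xi$ with $\|\tilde\xi-\xi\|\le\gamma/4$. This takes $O(d\ln(2d/\gamma))$ bits per example. Predict with the centroid of
$$\{x:\|x\|\le1,\ \langle\tilde\xi,x\rangle\ge\gamma/4\text{ for all stored }\tilde\xi\}.$$
If $u$ is the unit separator, this set always contains the ball of radius $\gamma/8$ around $(1-\gamma/8)u$.

After a mistake, the old centroid $x$ has $\langle\tilde\xi,x\rangle\le\gamma/4$. By Grünbaum's theorem, every halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. So each mistake removes at least that fraction, and there are $O(d\ln(2/\gamma))$ mistakes in total.

The hypothesis held at a uniformly random time has expected error $O(d\ln(2/\gamma)/n)$. Markov's inequality finishes the proof. ∎

## Appendix F. Proof of Theorem 6

In this appendix $x_*=u/\gamma$, where $u$ is the unit separator. Then $f(x_*,\xi)=0$ almost surely. The assumptions give $d\le n$, $\|x_*\|\le n$ and $1/n\le\eta\le1$. Define
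$$q(b)=k(b)+\tfrac18(2[b])^{2r-1},\qquad h(b)=b+q(b)-1,$$
$$\bar q(x,z)=\mathbb E_\xi\,q\big(\eta\langle\nabla f(x,\xi),z-x\rangle\big).$$
Both $k$ and $q$ take values in $[\frac12,\frac32]$.

For a random pair $(x,z)$ with density $\rho$, consider the potential
$$V(x,z)=\mathbb E\Big[\frac{\eta}{2\kappa}\|z-x_*\|^2+\ln\frac{\rho(x,z)}{\bar q(x,z)}\Big].$$
Its entropy term pays for the gradient noise.

**Lemma 10.** *Let $(x,z)$ have finite entropy and finite second moments. Let $(y,z')$ be the result of Lines 1–3 at time $t$, and put $\alpha=3/t$. Then $(y,z')$ has finite entropy, and*
$$\frac\eta\alpha\,\mathbb E[F(y)-F(x)]+V(y,z')-V(x,z)\le d\alpha-\frac{2\eta}3\,\mathbb EF(y)+\frac1{16n}.$$

*Proof.* Write $E=E_t$, $x(s)=z+e^{-\alpha s}(x-z)$ and $b_s=b-\nu s$. Then $y=x(E)$ and $b_S=\eta\langle g,z'-y\rangle$.

Given $(y,z,\xi)$, the variable $S$ has hazard rate $k(b_s)$. Its conditional mean therefore lies in $[\frac23,2]$. For a test function $\varphi$ of at most polynomial growth,
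$$\mathbb E\varphi(E)=\mathbb E\int_0^E\varphi(s)\,ds,\qquad\mathbb E\varphi(S)=\mathbb E\int_0^Sk(b_s)\varphi(s)\,ds.\tag{8}$$

*Function value.* Since $\dot x(s)=\alpha(z-x(s))$, the first identity in (8) gives
$$\frac\eta\alpha\mathbb E[F(y)-F(x)]=\mathbb Eb,\qquad\mathbb E\int_0^E\bar q(x(s),z)\,ds=\mathbb Eq(b).\tag{9}$$

*Distance.* Convexity gives $\langle g,y-x_*\rangle\ge f(y,\xi)\ge0$. Hence
$$\frac\eta{2\kappa}\mathbb E\big[\|z'-x_*\|^2-\|z-x_*\|^2\big]=-\mathbb E\int_0^S\big(b_s+\eta\langle g,y-x_*\rangle\big)ds\le-\mathbb E\int_0^Sb_s\,ds-\frac{2\eta}3\mathbb EF(y).\tag{10}$$

*Entropy.* For fixed $(\xi,S,E)$, the map $(x,z)\mapsto(y,z')$ is a contraction in $x$ followed by a shear in $z$. It is a bijection that multiplies volumes by $e^{-d\alpha E}$. With respect to $dy\,dz'\,P(d\xi)\,dS\,dE$, the tuple $(y,z',\xi,S,E)$ therefore has density
$$\mathsf p=\rho(x,z)\,e^{d\alpha E}\,e^{-E}\,k(b_S)\,e^{-\int_0^Sk(b_s)ds}.$$

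Let $\rho'$ be the density of $(y,z')$, and define
$$\tilde{\mathsf p}=\rho'(y,z')\,\frac{q(b_S)}{\bar q(y,z')}\,e^{-S}\,\bar q(x,z)\,e^{-\int_0^E\bar q(x(s),z)ds}.$$
This is also a probability density, as we check by integrating in three steps.

1. With $(y,z',\xi,S)$ fixed, the last two factors are the density in $E$ of a variable with hazard rate $s\mapsto\bar q(z+e^{\alpha s}(y-z),z)$.
2. The quantity $b_S$ depends only on $(y,z',\xi)$, so the integral over $S$ is $\int e^{-S}dS=1$.
3. The integral over $\xi$ cancels $\bar q(y,z')$.

Thus $\mathbb E\ln(\mathsf p/\tilde{\mathsf p})\ge0$, and the negative part of this logarithm is integrable. All of its terms other than $\ln\rho'$ are integrable, so the positive part of $\ln\rho'$ is integrable. The negative part of $\ln\rho'$ is integrable because second moments are finite. Expanding the logarithm and using (8) and (9),
$$\mathbb E\ln\frac{\rho'}{\bar q}(y,z')-\mathbb E\ln\frac\rho{\bar q}(x,z)\le d\alpha+\mathbb E[q(b)-1]+\mathbb E\int_0^S\Big(k\ln\frac kq+1-k\Big)(b_s)\,ds.\tag{11}$$

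*Combining the three terms.* Add (10), (11) and the first identity of (9). The terms $b$ and $q(b)-1$ sum to $h(b)$. By (8),
$$\mathbb Eh(b)=\mathbb E\Big[h(b_S)+\nu\int_0^Sh'(b_s)\,ds\Big]=\mathbb E\int_0^S(kh+\nu h')(b_s)\,ds.$$
Since $1-b=q(b)-h(b)$, the left side of the lemma is at most
$$d\alpha-\frac{2\eta}3\mathbb EF(y)+\mathbb E\int_0^S\Psi(b_s)\,ds,\qquad\Psi=\Big(k\ln\frac kq-k+q\Big)-(1-k)h+\nu h'.$$

The bracket is at most $(k-q)^2/q\le2(k-q)^2$, and $\nu\le1/(32r)$. If $|b|\ge1/2$, then
$$\Psi(b)\le\frac1{32}-\frac1{16}+\nu\le0.$$
If $|b|<1/2$, put $w=2b$. Then $h=q-k=w^{2r-1}/8$, and
$$\Psi(b)\le\frac{w^{4r-2}}{32}-\frac{w^{2r}}{16}+\frac{\nu r}2w^{2r-2}\le\frac{w^{2r-2}}{32}\Big(\frac12-w^2\Big)\le\frac{2^{-r}}{32}\le\frac1{32n}.$$
Since $\mathbb ES\le2$, the lemma follows. ∎

*Proof of Theorem 6.*

**Rounding.** Since $S\le2E_t'$, all iterates have norm at most $Z=1+2\kappa\sum_tE_t'$. As $\kappa\le n/32$, we have $\mathbb EZ^2\le n^4$.

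Line 4 replaces the density by its averages over cells. By Jensen's inequality this does not increase $\mathbb E\ln\rho$. The step moves each point by at most $\sqrt{2d}\,\delta$. On the region $\|x\|,\|z\|\le Z$, the functions
$$n\eta F,\qquad\frac{\eta}{2\kappa}\|z-x_*\|^2,\qquad\ln\bar q$$
are $O(n(Z+n))$-Lipschitz. For $\ln\bar q$ this uses the smoothness of $f$. So rounding changes their expectations by $O(n^4\delta)=O(1/n)$.

Write $F_t=\mathbb EF(x_t)$ and $V_t=V(x_t,z_t)$. Lemma 10 now gives
$$\frac{\eta t}3(F_t-F_{t-1})+V_t-V_{t-1}\le\frac{3d}t-\frac{2\eta}3F_t+\frac Cn.$$

**Summation.** Summing over $t$,
$$\frac\eta3\Big((n+1)F_n+\sum_{t=1}^nF_t\Big)\le\frac\eta3F_0+V_0-V_n+3d(1+\ln n)+C.$$
We bound the terms on the right.

- We have $F_0\le2$ and $|\ln\bar q|\le1$.
- The distance term of $V_0$ is at most $16r\eta^2(2/\gamma)^2=64rd$.
- The entropy of $(x_0,z_0)$ is $-10\,d\ln n$.
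- The entropy of $(x_n,z_n)$ is at most $d\ln(2\pi en^4)$, because Gaussians maximize entropy for a given second moment.

The right side is therefore $O(d\ln n)$. Divide by $\eta=\gamma\sqrt d$ and use $\operatorname{err}\le2F$ to obtain the stated bound.

**Memory.** If every $E_t'\le n$, the cell indices are bounded by a polynomial in $n$ and take $O(d\ln n)$ bits. Otherwise let the learner give up and output zero. This has probability at most $ne^{-n}$ and adds $O(1)$ to the bound. ∎

## Appendix G. Proof of Proposition 8

For the upper bound, predict with $x_{t-1}$ at time $t$ and apply Theorem 6.

For the lower bound, put $\varepsilon=c'\sqrt d/(\gamma n\ln^2n)$ with $c'$ a small constant. Since $\gamma\ge d^{-2/3}$ and $n\ge d^8$, we have $\varepsilon\le d^{-6}$. For $c'$ small enough, Theorem 4 gives $n_M(d,\gamma,\varepsilon)>n$.

Suppose an online learner made at most $\varepsilon n/2$ expected mistakes under every $\gamma$-separable distribution. Freeze its state at a uniformly random time and output its current halfspace. This is an $M$-bit learner with expected error at most $\varepsilon/2$. By Markov's inequality $n_M(d,\gamma,\varepsilon)\le n$, a contradiction. ∎
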